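# EXACT SUM-RATE LIMITS OF DISTRIBUTED CONVEX OPTIMIZATION WITH INDEPENDENT WORKERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $n$ workers share $R$ bits per coordinate in every round, the budget can be spread over all of them, concentrated on a few, or reassigned as the run evolves. Convergence bounds for particular methods cannot say which choice is best. We answer the question for workers that hold arbitrary smooth strongly convex functions in independent, uniformly random orientations. In high dimension, for every horizon and every rate schedule, the smallest attainable error is given exactly by a recursion on $n$ scalars. The converse allows arbitrary codes, unlimited local computation, and adaptive rates. A deterministic method, **EP-SR**, attains it. For statistically identical workers, the recursion has a critical total budget of one nat per coordinate. Below it, a schedule with partial participation strictly beats the equal split. Above it, with many workers and a bounded rate per worker, the equal split has exactly the optimal contraction factor.

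## 1 INTRODUCTION

We consider $n\ge2$ workers that cooperate to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where only worker $i$ knows $f_i$. In round $t$ it sends $R_t^i$ bits per coordinate, the server rebroadcasts all codewords, and

$$\sum_{i=1}^nR_t^i\le R.\tag{2}$$

Anonymous (2026) studied this model through EF21-SR, a variant of EF21 (Richtárik et al., 2021). Their quantizer needs a minimum rate $R_c$, so any budget below $nR_c$ forces some workers to stay silent. They ask whether a fixed budget should buy many coarse messages, a few fine ones, or a state-dependent allocation, and they compare these options experimentally. An answer that is independent of the method and the quantizer requires the best possible error under each allocation.

Such an exact limit is available for one worker. Lin et al. (2022) determine the optimal contraction factor of a class of quantized gradient methods and leave the multi-worker case open. For several workers, bit lower bounds hold up to constant or logarithmic factors (Tsitsiklis & Luo, 1987; Korhonen & Alistarh, 2021; Ghadiri et al., 2024), or restrict the form of the algorithm (He et al., 2023). Tight analyses of error feedback concern specific methods (Berg Thomsen et al., 2026).

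Source coding gives exact limits when the vectors to be described are specified in advance. Examples are the Gaussian CEO problem (Oohama, 1998), its causal version (Kostina & Hassibi, 2021), and model aggregation (Zhang et al., 2023). In optimization, the protocol chooses what to describe, and each message changes what the other workers have to say.

Message passing gives exact error predictions on rotationally invariant problems (Opper & Winther, 2005; Rangan et al., 2019). Han et al. (2016) use such predictions to allocate rates within one compressed message-passing algorithm. Celentano et al. (2020) prove that message passing is optimal among first-order methods, without a bit constraint. To our knowledge, the published literature has no exact error formula for all multi-worker protocols under a given rate schedule.

### 1.1 Contributions

First, we determine that error for independently oriented workers (Theorem 3.1). The local functions may be nonquadratic and may differ between workers. The converse holds for the realized rates, so state-dependent allocation cannot beat the best schedule fixed in advance.

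Second, we attain the limit with EP-SR. It applies EF21-style tracking and a fixed-rate quantizer to smoothed expectation-propagation messages (Minka, 2001).

Third, we optimize the schedule for statistically identical workers (Theorem 3.2). No schedule beats an equal split of the slightly larger budget $nR/(n-1)$. With many workers, the equal split becomes exactly optimal at a total budget of $\log_2e\approx1.44$ bits per coordinate, whatever the conditioning.

These results have a definite scope. They concern convex problems with independent orientations, and the dimension tends to infinity before the horizon. EP-SR evaluates a smoothed proximal map, which costs more than one gradient. The converse is also a worst-case lower bound, but we do not claim worst-case optimality of EP-SR.

### 1.2 Organization

Section 2 gives the model and the algorithm. Section 3 states the results, and Section 4 concludes. Appendices A to C contain the complete proofs.

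## 2 SUM-RATE MODEL AND THE PROPOSED METHOD

A *protocol* has $T$ rounds. Each round begins with a control phase of $o(d)$ broadcast bits, exchanged with arbitrary interaction. The transcript and any public randomness then determine rates satisfying (2). All workers simultaneously send payloads of $\lfloor dR_t^i\rfloor$ bits, which are rebroadcast. A message may be any measurable function of its sender's objective, the transcript, and random coins. The output $\hat x$ is a function of the final transcript and the coins.

To define the method, take numbers $\alpha_1,\dots,\alpha_n>0$, and put $\Lambda=\sum_j\alpha_j$ and $\beta_i=\Lambda-\alpha_i$. Let $G,G'$ denote independent $\mathcal N(0,I/d)$ vectors. Define

$$P_i(h)=\arg\min_x\Big\{f_i(x)+\frac{\beta_i}2\|x\|^2-\langle h,x\rangle\Big\},\qquad Y_i(h)=\Lambda P_i(h)-h,\tag{3}$$

and the smoothed map $Y_i^z(h)=\mathbb E_GY_i(h+\sqrt z\,G)$. If $y^i=Y_i(\sum_{j\ne i}y^j)$ for all $i$, then $\Lambda^{-1}\sum_iy^i$ solves (1).

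For a vector $Z\in\mathbb R^n$, write $Z^{-i}=\sum_{j\ne i}Z^j$. A *calibration* is a pair $(\alpha,Z_0)$ such that, with $H_i=(Z_0^{-i})^{1/2}G$,

$$\mathbb E_G\langle H_i,Y_i(H_i)\rangle=0,\qquad\mathbb E_G\|Y_i(H_i)\|^2=Z_0^i.\tag{4}$$

For $0\le z\le Z_0^{-i}$, put $\bar H=(Z_0^{-i}-z)^{1/2}G$ and

$$\xi_i(z)=\mathbb E_{G,G'}\big\|Y_i(\bar H+\sqrt z\,G')-Y_i^z(\bar H)\big\|^2.\tag{5}$$

This is the variance of the part of its ideal message that worker $i$ cannot predict while an input of variance $z$ is still missing.

With $\theta_t^i=2^{-2R_t^i}$, define

$$\boxed{\;Z_{t+1}^i=\theta_t^iZ_t^i+(1-\theta_t^i)\,\xi_i(Z_t^{-i}),\qquad D_T=\Lambda^{-2}\sum_{i=1}^nZ_T^i.\;}\tag{6}$$

Let $A_t^i=Z_t^i-\xi_i(Z_t^{-i})$. Then $A_0^i=\|\mathbb E_GY_i(H_i)\|^2\ge0$. Since $\xi_i$ is nondecreasing, induction shows that $A_t^i\ge0$ and that $Z_t^i$ is nonincreasing in $t$.

By Rogers (1963), the unit ball can be covered by $2^{\lfloor dr\rfloor}$ balls of radius $2^{-r}+o(1)$ centered in it, uniformly over bounded $r\ge0$. Let $\mathcal C_t^i$ be the nearest-center map of this covering at rate $R_t^i$, scaled by $(A_t^i)^{1/2}$. At rate zero it returns $0$.

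> **Algorithm 1: EP-SR**
>
> **Input:** the rate schedule and the scalars $\alpha_i$, $Z_t^i$, $A_t^i$.
> **Initialize:** $y_0^i=0$ for all $i$.
> **For** $t=0,\dots,T-1$:
>
> - **Worker $i$** sets $h_t^i=\sum_{j\ne i}y_t^j$ and sends $q_t^i=\mathcal C_t^i\big(Y_i^{Z_t^{-i}}(h_t^i)-y_t^i\big)$.
> - **Server** rebroadcasts the codewords. Everyone sets $y_{t+1}^i=y_t^i+q_t^i$.
>
> **Output:** $x_T=\Lambda^{-1}\sum_iy_T^i$.

The first condition in (4) is the divergence-free condition of vector message passing (Rangan et al., 2019). The smoothing makes successive messages behave as a martingale, as in incremental message passing (Montanari, 2019).

## 3 THEORETICAL RESULTS

The quantities $n,T,R$ and $0<\mu\le L$ are fixed as $d\to\infty$. We write $x^*$ for the minimizer of $f$.

**(A1)** *Local functions.* Each $\phi_i:\mathbb R^d\to\mathbb R$ is deterministic, $\mu$-strongly convex and $L$-smooth, with $\|\nabla\phi_i(0)\|\le1$. It may vary arbitrarily with $d$ and may be known to everyone.

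**(A2)** *Independent orientations.* We have $f_i(x)=\phi_i(O_i^\top x)$, where $O_1,\dots,O_n$ are independent Haar orthogonal matrices. Only worker $i$ sees $O_i$.

Independent random objectives with rotation-invariant laws are mixtures of models of the form (A2). Examples are ridge-regularized least squares and logistic regression with Gaussian features and labels independent of those features.

Lemma A.1 shows that a calibration with $\alpha\in[\mu,L]^n$ exists. We fix any such calibration. Neither (4) nor (5) depends on the orientations.

**Theorem 3.1 (Exact rate–distortion region).** *Suppose (A1) and (A2) hold.*

*(a) For every sequence of protocols and every $\eta>0$,*

$$\mathbb P\big(\|\hat x-x^*\|^2<D_T-\eta\big)\to0,\tag{7}$$

*where $D_T$ is computed from the realized rates.*

*(b) For every schedule fixed in advance, EP-SR satisfies $\|x_T-x^*\|^2-D_T\to0$ in probability.*

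*Proof sketch.* We attach trackers to an arbitrary protocol by taking posterior means of innovations. A worker that has sent $O(d)$ bits cannot have described its response to a direction that the others reveal only later. That response therefore acts as fresh Gaussian noise. A payload multiplies the entropy power of the innovation by at least $\theta_t^i$, and the fresh response adds its variance. This gives (a). A covering quantizer makes each inequality tight, which gives (b). The complete proof is in Appendix B. ∎

To optimize the schedule, we consider symmetric workers.

**(A3)** *Identical statistics.* All $\phi_i$ coincide, and a symmetric calibration and its function $\xi$ converge as $d\to\infty$. The limits satisfy $Z_0^i>0$ and $v:=\xi'(0)>0$.

Put $\rho=(n-1)v$. Lemma A.1 gives $\rho<1$. Using the limiting recursion, define

$$\sigma_\star^2(R)=\inf_{\text{schedules satisfying (2)}}\ \liminf_{T\to\infty}D_T^{1/T},\qquad\lambda_m=\rho+(1-\rho)2^{-2R/m}.$$

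By Theorem 3.1, $\sigma_\star(R)$ is the best contraction factor of any protocol.

**Theorem 3.2 (Participation threshold).** *Suppose (A1)–(A3) hold and $R>0$.*

*(a) We have $\lambda_{n-1}\le\sigma_\star^2(R)\le\lambda_n$. The equal split $R_t^i=R/n$ attains $\lambda_n$.*

*(b) If $R<\frac n2\log_2\frac n{n-2}$, a schedule that silences one worker in every round attains a value strictly below $\lambda_n$. This includes every $R\le\log_2e$, and every $R$ when $n=2$.*

*(c) For each $\varepsilon\in(0,1)$ there is an $n_0$, depending only on $\varepsilon$, such that*

$$\sigma_\star^2(R)=\rho+(1-\rho)2^{-2R/n}$$

*whenever $n\ge n_0$ and $(1+\varepsilon)\log_2e\le R\le n/\varepsilon$.*

*The lower bounds remain valid if (2) holds only on average over the first $T$ rounds.*

*Proof sketch.* Uneven rates waste bits because the distortion–rate curve is convex. They also have a benefit: a worker receives no new innovation from its own message, so taking turns reduces waiting. The two effects balance when a round releases a fraction $2/n$ of the outstanding innovation. A two-periodic schedule proves (b). A potential function excludes every improvement in (c). The complete proof is in Appendix C. ∎

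**Corollary 3.3 (Random fixed-size participation).** *Suppose in addition that $\phi_i$ is quadratic with limiting Hessian spectrum $\nu$. Then $\alpha$ and $v$ satisfy*

$$\int\frac{\alpha-h}{h+(n-1)\alpha}\,d\nu(h)=0,\qquad v=\int\Big(\frac{\alpha-h}{h+(n-1)\alpha}\Big)^2d\nu(h).$$

*If each round gives rate $R/s$ to a fresh uniform subset of $s$ workers, then*

$$\mathbb ED_T=D_0\Big[1-(1-\rho)\frac sn\big(1-2^{-2R/s}\big)\Big]^T.$$

*For $T\ge1$ this is strictly decreasing in $s$.*

*Proof.* The map $Y_i$ is affine. Its linear part has eigenvalues $(\alpha-h)/(h+(n-1)\alpha)$, where $h$ ranges over the Hessian eigenvalues. So (4) and (5) give the two formulas and $\xi(z)=vz$. Now sum (6) over $i$ and average over the subset. The function $s(1-2^{-2R/s})$ is strictly increasing. ∎

Table 1 evaluates these results at the default budget of Anonymous (2026). In the present model, the threshold $nR_c$ comes from the quantizer and is not a limit of the channel.

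**Table 1:** Progress per round, $(1-\sigma^2)/(1-\rho)$, for quadratics with $n=20$ and $R=24$. Here $\sigma^2$ is the contraction factor of the mean squared error under optimal coding.

| Allocation | Progress | Value |
|---|---|---|
| Random subsets, $s=6$ | $\frac sn(1-2^{-2R/s})$ | 0.299 |
| Equal split | $1-2^{-2R/n}$ | 0.811 |
| Any allocation, including adaptive | at most $1-2^{-2R/(n-1)}$ | at most 0.827 |

## 4 CONCLUSION AND FUTURE DIRECTIONS

For independently oriented convex objectives, recursion (6) gives the best error under every rate schedule. Choosing an allocation is therefore a finite-dimensional problem that can be solved before the run. For identical workers, partial participation helps below one nat per coordinate, and no schedule saves more than a fraction $1/n$ of the budget.

The exact region remains open when the workers share a hidden signal, when the orientations are adversarial, and when the objective is nonconvex. We also have not identified the optimal schedule below the threshold.

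## A CALIBRATION

For $\alpha\in[\mu,L]^n$, put $v_i=(\alpha_i-\mu)/(\beta_i+\mu)$. Then

$$\sum_i\frac{v_i}{1+v_i}=1-\frac{n\mu}\Lambda\le1-\frac\mu L.\tag{8}$$

**Lemma A.1.** *A calibration with $\alpha\in[\mu,L]^n$ exists, and it can be chosen symmetric if the $\phi_i$ coincide. For every such calibration, $Z_0$, $\|Y_i(0)\|$ and the Lipschitz constant of $Y_i$ are bounded in terms of $n,\mu,L$. Moreover, $\xi_i$ is nondecreasing and concave, and $\xi_i(z)\le v_iz$.*

*Proof.* Let $\delta=h-h'$ and $\pi=P_i(h)-P_i(h')$. Strong convexity and smoothness give

$$\langle\pi,\delta\rangle\ge(\mu+\beta_i)\|\pi\|^2,\qquad\frac{\|\delta\|^2}{L+\beta_i}\le\langle\pi,\delta\rangle\le\frac{\|\delta\|^2}{\mu+\beta_i}.$$

They also give $\|P_i(0)\|\le1/(\mu+\beta_i)$. These inequalities bound $\|Y_i(0)\|$ and the Lipschitz constant. With $y=Y_i(h)-Y_i(h')=\Lambda\pi-\delta$, the first inequality reads

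$$\|y\|^2\le v_i\|\delta\|^2-(1-v_i)\langle y,\delta\rangle.\tag{9}$$

*Step 1: A priori bound.* Let $\epsilon\in[0,1]$, $H_i=(\epsilon+Z^{-i})^{1/2}G$ and $\Sigma=\sum_iZ^i$. Suppose that $\mathbb E\langle H_i,Y_i(H_i)\rangle=0$ and $Z^i\le\mathbb E\|Y_i(H_i)\|^2$ for all $i$. Applying (9) with $h'=0$ gives

$$Z^i\le\mathbb E\|Y_i(H_i)\|^2\le v_iZ^{-i}+O(1+\sqrt\Sigma).$$

Add $v_iZ^i$, divide by $1+v_i$, sum over $i$, and use (8). This gives $\Sigma=O(1+\sqrt\Sigma)$. Hence every $\mathbb E\|Y_i(H_i)\|^2$ is below a constant $M=M(n,\mu,L)$.

*Step 2: Existence.* For $\epsilon>0$, the map

$$\alpha_i\mapsto\frac{\mathbb E\|H_i\|^2}{\mathbb E\langle H_i,P_i(H_i)\rangle}-\beta_i,\qquad Z^i\mapsto\min\{M,\mathbb E\|Y_i(H_i)\|^2\}$$

is a continuous self-map of $[\mu,L]^n\times[0,M]^n$. Brouwer's theorem gives a fixed point. It satisfies the hypotheses of Step 1, so the truncation is inactive. Let $\epsilon\to0$ along a subsequence to obtain (4). For identical $\phi_i$, restrict the map to symmetric points.

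*Step 3: The function $\xi_i$.* Assume $Z_0^{-i}>0$, since otherwise there is nothing to prove. The Hermite expansion of $Y_i$ gives

$$\xi_i(z)=\sum_{k\ge1}c_k\big[1-(1-z/Z_0^{-i})^k\big],\qquad c_k\ge0.$$

So $\xi_i$ is nondecreasing and concave.

Also $2\xi_i(z)=\mathbb E\|Y_i(H)-Y_i(H')\|^2$, where $H,H'$ are copies of $\bar H+\sqrt zG'$ that are independent given $\bar H$. The vector $\mathbb E[H-H'\mid H]$ is a multiple of $H$. By (4) and symmetry, the cross term in (9) therefore has mean zero. Since $\mathbb E\|H-H'\|^2=2z$, we get $\xi_i(z)\le v_iz$. ∎

## B PROOF OF THEOREM 3.1

### B.1 Probability space and filtration

It suffices to treat deterministic protocols, because the coins can be fixed so as not to decrease the probability in (7).

Let $\mathcal F_t$ be generated by the transcript just before the payloads of round $t$. Let $\mathcal F_T$ be generated by the final transcript, and let $\mathcal F_{-1}$ be trivial. The passage from $\mathcal F_t$ to $\mathcal F_{t+1}$ consists of simultaneous payloads followed by $o(d)$ interactive bits. For $t=-1$ the payloads are empty.

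The inputs that produce a given transcript form a product set. Hence **$O_1,\dots,O_n$ are independent given $\mathcal F_t$**. We write $O_{-i}=(O_j)_{j\ne i}$.

All objects below are sequences indexed by $d$. *Bounded* means bounded by a constant independent of $d$. The notation $X\approx X'$ means $X-X'\to0$ in probability. Constraint (2) is used only through boundedness of the rates.

We use three standard facts.

- *Gaussian concentration.* If $\psi$ is 1-Lipschitz, then $\mathbb P(|\psi(G)-\mathbb E\psi(G)|>\eta)\le2e^{-d\eta^2/2}$.
- *Brunn–Minkowski.* Let $K_\eta$ be the open $\eta$-neighborhood of a nonempty set $K$. Let $\operatorname{rad}K$ be the radius of a ball with the same volume as $K$. Then $\operatorname{rad}K_{\eta/2}\le\operatorname{rad}K_\eta-\eta/2$.
- *Entropy power inequality* (Cover & Thomas, 2006). The quantity $\frac d{2\pi e}e^{2\mathsf h(X)/d}$, where $\mathsf h$ is differential entropy, is superadditive over independent summands. It equals $\varsigma^2$ for $X=\varsigma G$, and $(1+o(1))(\operatorname{rad}K)^2$ for $X$ uniform on $K$.

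### B.2 Hidden and spread vectors

A bounded random vector $u$ is **hidden** from a sigma-field $\mathcal G$ if $\langle u,g\rangle\approx0$ for every bounded $\mathcal G$-measurable $g$. Equivalently, $\mathbb E\|\mathbb E[uu^\top\mid\mathcal G]\|_{\rm op}\to0$.

Let $N\ge0$ be bounded and $\mathcal F_t$-measurable. We call $u$ **$N$-spread** given $\mathcal F_t$ if $\mathbb P(u\in K)\to0$ for every $\eta>0$ and every $\mathcal F_t$-measurable set $K$ with $(\operatorname{rad}K_\eta)^2\le N$. The set may be empty for some transcripts. This property is preserved under bounded $\mathcal F_t$-measurable translations.

**Lemma B.1.**

*(a) If $u$ is $N$-spread given $\mathcal F_t$, then $\|u\|^2\ge N-o_P(1)$. If also $\|u\|^2\approx N$, then $u$ is hidden from $\mathcal F_t$.*

*(b) A uniform vector on the sphere of radius $\sqrt N$ is $N$-spread given $\mathcal F_{-1}$.*

*(c) Let $u$ be determined by $O_i$ and $\mathcal F_t$. If it is $N$-spread given $\mathcal F_t$, then it is $\theta_t^iN$-spread given $\mathcal F_{t+1}$.*

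*(d) Let $e$ be $N$-spread given $\mathcal F_t$, let $u$ be bounded, and let $\varsigma\ge0$ be bounded and $\mathcal F_t$-measurable. Suppose that $\psi(u)\approx\mathbb E_G\psi(e+\varsigma G)$ for every $\mathcal F_t$-measurable 1-Lipschitz $\psi$. Then $u$ is $(N+\varsigma^2)$-spread given $\mathcal F_t$.*

*Proof.* (a) For the first claim, take $K$ to be the centered ball of squared radius $N-\eta$. For the second, let $g$ be an $\mathcal F_t$-measurable unit vector. If $\langle u,g\rangle\ge\eta$ and $\|u\|^2\le N+\eta^2/2$, then $\|u-\eta g\|^2\le N-\eta^2/2$. This event has vanishing probability. The same holds for $-g$.

(b) Suppose $K$ contains a fraction at least $c>0$ of the sphere. The outward radial segments of length $\eta$ from those points fill a subset of $K_\eta$ with volume radius at least $\sqrt N+\eta-o(1)$.

(c) Let $K$ be $\mathcal F_{t+1}$-measurable with $(\operatorname{rad}K_\eta)^2\le\theta_t^iN$. Given $\mathcal F_t$ and $O_{-i}$, it is determined by the bits that worker $i$ sends. So it takes at most $2^{dR_t^i+o(d)}$ values. Their union $K^*$, if nonempty, satisfies

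$$\operatorname{rad}K^*_{\eta/2}\le2^{R_t^i+o(1)}\big((\theta_t^iN)^{1/2}-\eta/2\big)\le\sqrt N$$

for large $d$. Since $O_{-i}$ is independent of $u$ given $\mathcal F_t$, we get $\mathbb P(u\in K^*)\to0$.

(d) Let $(\operatorname{rad}K_\eta)^2\le N+\varsigma^2$. We may assume that $K$ lies in a ball of bounded radius. For nonempty $K$, put

$$\psi=\operatorname{dist}(\cdot,K),\qquad K'=\{x:\mathbb E_G\psi(x+\varsigma G)\le\eta/8\}.$$

The hypothesis gives $\mathbb P(u\in K,\ e\notin K')\to0$. It remains to show that $(\operatorname{rad}K'_{\eta/8})^2\le N$ whenever $K'$ is nonempty.

Let $X$ be uniform on $K'_{\eta/8}$. By Gaussian concentration, $X+\varsigma G\in K_{\eta/2}$ except with exponentially small probability. This vector also has a bounded second moment. Conditioning on the exceptional event and using the Gaussian entropy bound there gives $\mathsf h(X+\varsigma G)\le\ln\operatorname{vol}K_{\eta/2}+o(d)$. The entropy power inequality now yields, uniformly over transcripts,

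$$(\operatorname{rad}K'_{\eta/8})^2+\varsigma^2\le\big(\sqrt{N+\varsigma^2}-\eta/2\big)^2+o(1)\le N+\varsigma^2.$$

The last step uses $\sqrt{N+\varsigma^2}\ge\operatorname{rad}K_\eta\ge\eta$. ∎

### B.3 Trackers for an arbitrary protocol

Given bounded $\mathcal F_{t+1}$-measurable vectors $q_t^i$, define

$$y_t^i=\sum_{r<t}q_r^i,\qquad h_t^i=\sum_{j\ne i}y_t^j,\qquad\widetilde Z_t^i=Z_0^i-\sum_{r<t}\|q_r^i\|^2,\qquad z_t^i=\max\{0,\widetilde Z_t^{-i}\},$$

$$u_t^i=Y_i^{z_t^i}(h_t^i)-y_t^i,\qquad e_t^i=u_t^i-q_t^i.$$

The innovation $u_t^i$ is bounded and is determined by $O_i$ and $\mathcal F_t$. Call round $t$ **regular** if every $e_t^i$ is hidden from $\mathcal F_{t+1}$.

The next lemma is a pinning argument in the spirit of Eldan (2020).

**Lemma B.2.** *Any round can be made regular by appending $o(d)$ bits and choosing $q_t^i=\mathbb E[u_t^i\mid\mathcal F_{t+1}]$.*

*Proof.* Put $\eta=d^{-1/2}$. Just before the next payloads, or at the end of the protocol, the workers act in turn. Worker $i$ repeatedly takes a top unit eigenvector $g$ of the covariance of $u_t^i$ given the current transcript. It announces $\langle u_t^i,g\rangle$ to accuracy $\sqrt{\eta/2}$, using $O(\log d)$ bits.

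While the expected top eigenvalue exceeds $\eta$, each step lowers the expected trace by at least $\eta/2$. After a deterministic number $O(1/\eta)$ of steps, the expected top eigenvalue is therefore at most $\eta$. Announcements by later workers do not change the conditional law of $O_i$. The original protocol ignores all added bits. ∎

Define $W_0^i=Z_0^i$ and

$$W_{t+1}^i=\theta_t^iW_t^i+(1-\theta_t^i)\xi_i(z_t^i).\tag{10}$$

**Proposition B.3.** *If rounds $0,\dots,t-1$ are regular, the following hold for every $i$.*

1. *For $r<t$, the vector $q_r^i$ is hidden from $\mathcal F_r$. Any two of these vectors with different index pairs $(r,i)$ have inner product $o_P(1)$.*
2. *The vector $u_t^i$ is hidden from $\mathcal F_t$, and $\|u_t^i\|^2\approx\widetilde Z_t^i-\xi_i(z_t^i)$.*
3. *The vector $u_t^i$ is $(W_t^i-\xi_i(z_t^i))$-spread given $\mathcal F_t$.*
4. *For deterministic 1-Lipschitz $\varphi$, we have $\varphi(O_i^\top h_t^i)\approx\mathbb E_G\varphi\big((z_0^i-z_t^i)^{1/2}G\big)$.*

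By a finite net, statement 4 extends to functions that depend equicontinuously on finitely many bounded random scalars.

*Proof.* At $t=0$, the vector $u_0^i$ is uniform on the sphere of squared radius $A_0^i$. Lemma B.1(a)–(c) gives statements 2 and 3, and the others are trivial. Assume the statements at time $t$, and let round $t$ be regular.

*Step 1: The new increments are hidden.* By conditional independence, $u_t^j$ is hidden from $\mathcal F_t\vee\sigma(O_{-j})$. Regularity gives

$$q_t^j\approx\mathbb E[u_t^j\mid\mathcal F_{t+1}]=\mathbb E[u_t^j\mid\mathcal F_{t+1},O_{-j}].$$

By Jensen's inequality, $q_t^j$ is also hidden from $\mathcal F_t\vee\sigma(O_{-j})$. For $l\ne j$ this gives $\langle q_t^j,u_t^l\rangle\approx0$. Regularity gives $\langle q_t^j,e_t^l\rangle\approx0$ for every $l$. Statement 1 follows, as do

$$\|u_t^j\|^2\approx\|q_t^j\|^2+\|e_t^j\|^2,\qquad\widetilde Z_{t+1}^j\approx\|e_t^j\|^2+\xi_j(z_t^j)\ge0.\tag{11}$$

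Now fix $i$ and drop that index. Put

$$w=h_{t+1}-h_t,\qquad\tau^2=z_t-z_{t+1},\qquad\varsigma^2=\xi(z_t)-\xi(z_{t+1}).$$

Then $w$ is hidden from $\mathcal F_t\vee\sigma(O)$. By (11) and statement 1, $\|w\|\approx\tau$.

*Step 2: Moments of the response.* Let $\bar Y$ be the map (3) for $\phi_i$, so that $Y^z(h)=O\bar Y^z(O^\top h)$. Put $\bar h=O^\top h_t$ and

$$F(g)=\bar Y^{z_{t+1}}(\bar h+\tau g)-\bar Y^{z_t}(\bar h).$$

Then $\mathbb E_GF(G)=0$. With $\hat w=w/\|w\|$ (any unit vector if $w=0$),

$$u_{t+1}=e_t+OF(O^\top\hat w)+O\big(|\tau-\|w\||\big).\tag{12}$$

The quantities $m_1=(\mathbb E_G\|F(G)\|^2)^{1/2}$ and $m_2=\mathbb E_G\langle G,F(G)\rangle$ are Lipschitz in $\bar h$ and equicontinuous in $(z_t,z_{t+1})$.

Replace $\bar h$ by $(z_0-z_t)^{1/2}G_0$, where $G_0$ is another independent copy of $G$. Let $H=\bar h+\tau G+z_{t+1}^{1/2}G'$. Then

$$F(G)=\mathbb E[\bar Y(H)\mid G_0,G]-\mathbb E[\bar Y(H)\mid G_0].$$

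So $\mathbb Em_1^2=\varsigma^2$ by (5). Also $\mathbb Em_2=0$ by (4), because $\mathbb E[G\mid H]$ is a multiple of $H$. Gaussian concentration and statement 4 give, for the actual $\bar h$,

$$m_1\approx\varsigma,\qquad m_2\approx0.$$

*Step 3: The response is fresh.* We claim that every $\mathcal F_{t+1}$-measurable 1-Lipschitz $\psi$ satisfies

$$\psi(O^\top h_{t+1})\approx\mathbb E_G\psi(\bar h+\tau G),\qquad\psi(u_{t+1})\approx\mathbb E_G\psi(e_t+\varsigma G).\tag{13}$$

Fix $\eta>0$ and a much smaller $\eta'>0$. Say that the round *fails* if one of the differences in (13) exceeds $\eta$ in absolute value while $|\tau-\|w\||$, $|m_1-\varsigma|$ and $|m_2|$ are all at most $\eta'$. Both differences are $O(\|w\|+\tau)$, so failure forces $\|w\|\ge c_0\eta$ for a constant $c_0>0$. Suppose that failure has probability at least $\eta$ along a subsequence.

Keep $\mathcal F_t$ and $O$. Draw $M$ independent copies of $O_{-i}$ from its conditional law, and run the round with each. By Jensen's inequality, all $M$ copies fail with probability at least $\eta^M$. Since $w$ is hidden from $\mathcal F_t\vee\sigma(O)$, its copies have pairwise inner products $o_P(1)$.

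Let $\mathcal E$ be the event that all copies fail and the Gram matrix of their vectors $\hat w$ has operator norm at most 2. Then $\mathbb P(\mathcal E)\ge\eta^M-o(1)$. We show that $\mathbb P(\mathcal E)\to0$ for a large constant $M$.

To bound this probability, sum over the transcripts generating $\mathcal F_t$, integrate over the copies of $O_{-i}$, and sum over the strings that worker $i$ sends in the $M$ runs. **Its payload is the same in all runs.** The two sums thus have at most $e^{Cd+o(d)}$ terms, with $C$ independent of $M$.

Within each term, every transcript-measurable object is fixed, including the copies of $w$ and $\psi$. Drop the requirement that $O$ produce these strings. The term is then at most the probability that an unconditioned Haar matrix makes all the fixed copies fail.

We bound this probability by successive conditioning (Bolthausen, 2014; Rangan et al., 2019). First expose $O^\top h_t$ and $O\bar Y^{z_t}(\bar h)$. This determines $\bar h$ and every copy of $e_t$ and $F$. Then repeat the following $m$ times.

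Let $V$ be the subspace on which $O^\top$ has been exposed, so that $\dim V\le2m+2$. If $M\ge2(2m+2)/\eta'^2$, the Gram bound gives a copy whose $\hat w$ has projection of norm at most $\eta'$ on $V$. For this copy, expose $g=O^\top\hat w$ and then $OF(g)$.

Given the earlier exposures, $O^\top$ is a Haar isometry from $V^\perp$ to $(O^\top V)^\perp$. Each of the following statements therefore holds except with exponentially small conditional probability.

- The vector $g$ can be coupled with a fresh $G$ so that $\|g-G\|=O(\eta')$.
- The numbers $\|F(G)\|$ and $\langle G,F(G)\rangle$ are within $\eta'$ of $m_1$ and $m_2$. This follows from concentration of $\|F(G)\|$ and $\|G\pm F(G)\|$.
- The projection of $F(G)$ on $O^\top V$ has norm at most $\eta'$. This holds because $F(G)$ is a centered Lipschitz function of $G$ and $\dim V$ is bounded.

If the copy meets the three $\eta'$-conditions in the definition of failure, then $F(g)$ has norm $\varsigma+O(\eta')$. Its projection on $O^\top V+\mathbb Rg$ has norm $O(\eta')$. Hence $OF(g)$ can be coupled within $O(\eta')$ of $\varsigma G'$, again with an exponentially small exception. By (12) and concentration of $\psi$, both differences in (13) are $O(\eta')$, which is less than $\eta$.

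The selected copy thus fails with conditional probability at most $e^{-cd}$ for large $d$, where $c>0$ does not depend on $m$ or $M$. It follows that

$$\mathbb P(\mathcal E)\le e^{(C-cm+o(1))d}.$$

Choosing $m>C/c$, and then $M$, gives a contradiction. This proves (13).

*Step 4: Closing the induction.* The first relation in (13), together with statement 4 at time $t$, gives statement 4 at time $t+1$.

In the second relation, linear functions $\psi$ show that $u_{t+1}$ is hidden. The choice $\psi=\|\cdot\|$ gives $\|u_{t+1}\|^2\approx\|e_t\|^2+\varsigma^2$. With (11), this is statement 2.

Finally, Lemma B.1(c) and (d) show that $u_{t+1}$ is spread with parameter

$$\theta_t\big(W_t-\xi(z_t)\big)+\varsigma^2=W_{t+1}-\xi(z_{t+1}).$$

This is statement 3. ∎

### B.4 From trackers to the optimization error

**Lemma B.4.** *Suppose rounds $0,\dots,T-1$ are regular, and put $x_t=\Lambda^{-1}\sum_iy_t^i$. Every bounded $\mathcal F_T$-measurable $\hat x$ satisfies*

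$$\|\hat x-x^*\|^2\approx\|\hat x-x_T\|^2+\Lambda^{-2}\sum_i\widetilde Z_T^i.$$

*Proof.* Fix $\eta>0$. Append rounds in which each worker describes $u_t^i$ to accuracy $\eta$ using $O(d)$ bits. Make them regular by Lemma B.2, so that $\|e_t^i\|\le2\eta$. We omit $o_P(1)$ terms below.

Let $\Sigma_t=\sum_i\widetilde Z_t^i$. Proposition B.3 and Lemma A.1 give $\|u_t^i\|^2\ge(1+v_i)\widetilde Z_t^i-v_i\Sigma_t$. Divide by $1+v_i$ and use (8) to get $\sum_i\|u_t^i\|^2\ge(\mu/L)\Sigma_t$. By (11),

$$\Sigma_{t+1}\le(1-\mu/L)\Sigma_t+4n\eta^2.$$

So $\Sigma_{T'}=O(\eta^2)$ at a time $T'$ independent of $d$.

At that time $\|u_{T'}^i\|=O(\eta)$ and $z_{T'}^i=O(\eta^2)$. Hence $\|Y_i(h_{T'}^i)-y_{T'}^i\|=O(\eta)$, and (3) gives $P_i(h_{T'}^i)=x_{T'}+O(\eta)$. Sum the optimality conditions $\nabla f_i(P_i(h))=h-\beta_iP_i(h)$. Since $\sum_ih_{T'}^i=\sum_i\beta_ix_{T'}$, we obtain $\|\nabla f(x_{T'})\|=O(\eta)$. By strong convexity,

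$$x^*=x_T+\Lambda^{-1}\sum_{T\le t<T'}\sum_iq_t^i+O(\eta).$$

By statement 1 of Proposition B.3, the double sum is hidden from $\mathcal F_T$ and has squared norm $\Sigma_T-O(\eta^2)$. Expand $\|\hat x-x^*\|^2$ and let $\eta\to0$. ∎

*Proof of Theorem 3.1(a).* Project $\hat x$ onto the ball of radius $1/\mu$, which contains $x^*$. Make all rounds regular by Lemma B.2. Statements 2 and 3 of Proposition B.3, with Lemma B.1(a), give

$$\widetilde Z_t^i\ge W_t^i-o_P(1).$$

Hence $z_t^i\ge W_t^{-i}-o_P(1)$. Since $\xi_i$ is nondecreasing and Lipschitz, comparing (10) with (6) gives $W_t^i\ge Z_t^i-o_P(1)$ by induction. Lemma B.4 yields (7). ∎

*Proof of Theorem 3.1(b).* Take $q_t^i$ to be the codewords of EP-SR. Assume inductively that the earlier rounds are regular and that $\widetilde Z_t\approx W_t\approx Z_t$.

The quantizer input differs from $u_t^i$ by $o_P(1)$, and $\|u_t^i\|^2\approx A_t^i$. The covering property gives $\|e_t^i\|^2\le\theta_t^iA_t^i+o_P(1)$. By Lemma B.1(c), $e_t^i$ is spread given $\mathcal F_{t+1}$ with parameter $\theta_t^iA_t^i+o_P(1)$.

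Lemma B.1(a) now shows that $\|e_t^i\|^2\approx\theta_t^iA_t^i$ and that round $t$ is regular. Equations (10) and (11) give $\widetilde Z_{t+1}\approx W_{t+1}\approx Z_{t+1}$. Apply Lemma B.4 with $\hat x=x_T$. ∎

## C RATE ALLOCATION: PROOF OF THEOREM 3.2

### C.1 Reduction to a linear recursion

Since $\xi(z)\le vz$, recursion (6) is dominated by the linear recursion with slope $v$. For any $v'<v$ we have $\xi(z)\ge v'z$ near zero. So (6) dominates the linear recursion with slope $v'$ started from a small symmetric vector.

The bounds below are continuous in $\rho$, and $n_0$ does not depend on $\rho$. We may therefore assume $\x i(z)=vz$ in the form

$$Z_{t+1}^i=\theta_t^iZ_t^i+(1-\theta_t^i)vZ_t^{-i}.$$

Consider one round, with primes denoting the next one. Put $E^i=\theta_t^iA^i$, $Q^i=A^i-E^i$ and $Q=\sum_iQ^i$. Then

$$A'^i=E^i+v(Q-Q^i).\tag{14}$$

The error $D_t$ is proportional to $\sum_iA^i$. If the round releases the fraction $p=Q/\sum_iA^i$, it multiplies the error by $\lambda(p)=1-(1-\rho)p$. The equal split has $p=p_*:=1-\theta$, where $\theta=2^{-2R/n}$, and $\lambda(p_*)=\lambda_n$.

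Let $a,b,a'$ be the vectors $A,E,A'$ normalized to mean one. Put $k=np$ and $\Phi(a)=-\sum_i\ln a_i\ge0$. From (14),

$$(1+v)(1-p)(b_i-1)=\lambda(p)(a_i'-1)+v(a_i-1),\tag{15}$$

and directly from the definitions,

$$(1+v)(1-p)=\lambda(p)+v-vk.\tag{16}$$

The cost of the round is

$$2\ln2\sum_iR_t^i=-n\ln(1-p)+\Phi(b)-\Phi(a).$$

Write $X=\Phi(b)-\Phi(a')$. Since $\Phi$ vanishes initially, the total budget implies

$$\sum_{t<T}\big[-n\ln(1-p_t)+X_t\big]\le-nT\ln\theta.\tag{17}$$

### C.2 Proof of (a)

Let $J(p)=\ln(\lambda(p)/(1-p))$. Then

$$X+nJ(p)=\sum_i\ln\big(1+v(Q-Q^i)/E^i\big).$$

For fixed $E$ and $Q$, the right side is concave in $(Q^i)_i$. It is smallest when one worker releases all of $Q$. Jensen's inequality over the other $n-1$ workers then bounds it below by $(n-1)J(p)$. Hence

$$X\ge-J(p)\ge\ln(1-p).\tag{18}$$

By (17), the time average of $\ln(1-p_t)$ is at least $\frac n{n-1}\ln\theta$. The function $\ln\lambda(p)$ is convex and increasing in $\ln(1-p)$. So $D_T\ge D_0\lambda_{n-1}^T$. ∎

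### C.3 Proof of (b)

The hypothesis is equivalent to $p_*<2/n$. For $0<p<2/n$, set

$$c=\frac{\lambda(p)-v}{(1+v)(1-p)},\qquad\zeta=\frac p{1+c(1-p)},\qquad y=(\zeta,-\zeta,0,\dots,0).$$

By (16), $0<c<1$. Take $a=\mathbf 1+y$ and $b=\mathbf 1-cy$. Then $0<(1-p)b_i\le a_i$, with equality for worker 2. So these vectors define a valid round in which worker 2 is silent.

By (15), $a'=\mathbf 1-y$. The round can therefore be repeated with workers 1 and 2 exchanged. Its cost is

$$-n\ln(1-p)+\ln\frac{1-\zeta^2}{1-c^2\zeta^2}<-n\ln(1-p).$$

By continuity, some $p>p_*$ meets the budget in every round, and $\lambda(p)<\lambda_n$. For fixed rates, (14) is linear with nonnegative coefficients. Starting from the symmetric vector changes the error by only a constant factor. ∎

### C.4 Proof of (c)

For large $n$, the hypotheses give $k_*:=np_*\ge2+\varepsilon$ and $\theta\ge\theta_0:=2^{-2/\varepsilon}$. Define

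$$B(p)=\ln\frac\theta{1-p}+\frac{\lambda_n}{(1-\rho)\theta}\ln\frac{\lambda(p)}{\lambda_n}.$$

We have $J'=\rho/((1-p)\lambda(p))\ge\rho$ and $B'=(p-p_*)J'/\theta$. Therefore

$$B(p)\ge\frac\rho{2\theta}(p-p_*)^2,\qquad J(p)\le2B(p)+\frac{2\rho}\theta.\tag{19}$$

For the second bound, use $J\le\rho/(1-p)$ when $p\le1-\theta/2$, and $B'\ge J'/2$ beyond that point.

We construct a function $\psi$, with Lipschitz constant $K$ bounded in terms of $\varepsilon$, such that every round satisfies

$$nB(p)+X\ge\frac v{(1+v)\theta}\sum_i\big[\psi(a_i')-\psi(a_i)\big].\tag{20}$$

The right side telescopes and its sum is bounded independently of $T$. So (17) and (20) give $\sum_{t<T}\ln(\lambda(p_t)/\lambda_n)\ge-O(1)$, which proves (c).

Choose $\gamma$ small in terms of $\varepsilon$, then $K\ge32$ large, then $\eta=\gamma/K$, and finally $n$ large. Put $\eta'=\min\{\eta,\theta_0\}/2$.

*Step 1: Rounds with $|p-p_*|>\eta'$.* The right side of (20) is at most $4K\rho/\theta$. By (18) and (19), the left side is at least $\big((n-2)\eta'^2/2-2\big)\rho/\theta$. This suffices for large $n$.

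*Step 2: A scalar inequality for the other rounds.* Put $y_i=a_i-1$, $y_i'=a_i'-1$ and $\delta_i=a_i-a_i'$. Convexity of $\Phi$, together with (15) and (16), gives

$$X\ge\sum_i\Big(1-\frac{b_i}{a_i'}\Big)=\frac v{(1+v)(1-p)}\sum_i\chi_i,\qquad\chi_i=\frac{y_i'(ky_i'+\delta_i)}{a_i'}.$$

Let $\omega=\theta/(1-p)\in[2/3,2]$ and $\Gamma_i=\omega\chi_i+\psi(a_i)-\psi(a_i')$. By (19), it suffices to prove

$$\tfrac14(k-k_*)^2+\sum_i\Gamma_i\ge0.\tag{21}$$

Equation (14) gives $-vk\le a_i-\lambda(p)a_i'\le nQ^i/\sum_jA^j$. Hence

$$-p(a_i'+2)\le\delta_i\le k,\qquad\sum_i|\delta_i|\le2k.\tag{22}$$

If $\delta_i\ge0$, then $k\ge\delta_i$ implies

$$\chi_i\ge\delta_iy_i'\ge-\delta_i.\tag{23}$$

The case $k=0$ is trivial. We now drop the worker index.

*Step 3: The case $p_*\le\eta$.* Here $p\le2\eta$ and $\omega=1+O(\eta)$. Define $\psi$ by

$$\psi'(1+y)=\min\{y+Ky^2,K\}.$$

First suppose $\max\{|y|,|y'|\}\le\gamma$. Then

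$$\psi(a)-\psi(a')=y'\delta+\tfrac12\delta^2+\tfrac K3(y^3-y'^3).$$

The cubic term is nonnegative if $\delta\ge0$. Otherwise, by (22), it is at least $-8Kp(y'^2+\delta^2)$. Using $p=k/n$ and $Kp\le2\gamma$, we obtain

$$\Gamma\ge(1-O(\gamma))\big(ky'^2+\tfrac12\delta^2\big)-(2+O(\gamma))|y'\delta|.$$

This is nonnegative when $k\ge2+\varepsilon/2$. For every $k>0$ it is at least $-2\delta^2/k\ge-4\gamma|\delta|/k$.

Next suppose $\max\{|y|,|y'|\}>\gamma$ and $\delta\ge0$. At least a quarter of the interval $[y',y]$ has modulus at least $\gamma/2$, and $\psi'\ge-1$ everywhere. For large $K$, this gives $\psi(a)-\psi(a')\ge2\delta$. So $\Gamma\ge0$ by (23).

Finally suppose $\max\{|y|,|y'|\}>\gamma$ and $\delta<0$. By (22), $|y'|\ge\gamma/2$. Hence $a'+2\le7|y'|/\gamma$ and $|\delta|\le7k|y'|/(n\gamma)$. For large $n$,

$$\Gamma\ge k|y'|\Big(\frac\gamma{28}-\frac{7K}{n\gamma}\Big)\ge0.$$

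Thus (21) holds when $k\ge2+\varepsilon/2$. For smaller $k$, (22) gives $\sum_i\Gamma_i\ge-8\gamma$, while the first term of (21) is at least $\varepsilon^2/16$. So (21) holds in that case too.

*Step 4: The case $p_*>\eta$.* Now $k\ge\eta n/2$ is large. Take $\psi(1+y)=16\min\{y^2,|y|\}$.

If $|y|\le10|y'|$, then $\chi\ge(k-11)y'^2/a'$ and $\psi(a')\le32y'^2/a'$. So $\Gamma\ge0$.

Otherwise $\psi(a')\le\psi(a)/10$. For $|y|\le1$ we have $\chi\ge-|yy'|/a'\ge-y^2$. For $y>1$, (23) gives $\chi\ge-2y$. In both cases $\omega\chi\ge-\psi(a)/4$, so again $\Gamma\ge0$.

This proves (21) and completes the proof. ∎
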